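# On the number of random criteria needed to make a lexicographic bottleneck optimum unique

Claude

*Autonomous unpublished manuscript*

**Abstract** — Minimax criteria with independent, identically and continuously distributed coefficients are applied in succession to a system of trajectories, none of which contains another. We study the number τ of criteria after which one trajectory remains. This is also the number after which no further criteria can destroy stability. We show that τ − 1 has a mixed Poisson distribution and give a two-sided entropy estimate for its mean. For spanning trees of the complete graph on N vertices, τ/N has an explicit limit law whose support begins at 3 − γ − π²/6, where γ is Euler's constant. For paths between two given vertices, τ is asymptotically normal with centre (4/3) ln N and variance 4 ln N. For assignments and travelling salesman tours, τ has order N.

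## 1. INTRODUCTION

Gurevskii and Emelichev [1] characterised five types of stability of the bottleneck problem with ordered criteria. Related papers treat the stability kernel [2], the quasistability radius [3] and minimin criteria [4]. The conditions in [1] involve the whole chain of sets obtained by applying the criteria one by one. For linear criteria with generic coefficients this chain is trivial, since the first criterion leaves a single trajectory. A generic bottleneck problem is different: it has all five types of stability, but it may have many optima.

We ask how long the chain typically is. How many independent random minimax criteria does it take to single out one trajectory? By Property 1 below, this is exactly the point at which stability stops depending on the less important criteria.

Theorem 1 describes the distribution of this number for any system of pairwise incomparable trajectories. Theorems 2 and 3 give limit laws on the complete graph with N vertices. Among spanning trees, exponentially many optima survive 0.77N criteria, whereas the number surviving 0.78N criteria is bounded in probability. Among paths between two vertices, about (4/3) ln N criteria suffice, although the selected path has $N^{1/3+o(1)}$ edges. For assignments and tours, Theorem 4 gives the order of growth, but not a limit law.

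To our knowledge the question has not been considered before. The results of [1–4] are deterministic, and probabilistic studies of bottleneck problems such as [5] concern the optimal value of one criterion. Our method replaces all the criteria by a single weight vector with the ordering of Burkard and Rendl [6]. For trees, the resulting deletion process is the cycle-breaking procedure studied in [7]. The proof for paths counts the supercritical edges on a path of the minimum spanning tree. The tree formed by such edges was studied by non-rigorous methods in [8].

## 2. DEFINITIONS, NOTATION, AND BASIC PROPERTIES

Let $T$, $|T|\ge2$, be a system of subsets (trajectories) of $[m]=\{1,\dots,m\}$. Throughout, no trajectory contains another. A matrix $A=[a_{ij}]$ defines the criteria $f_i(t)=\max_{j\in t}a_{ij}$ and the chain
$$L^0=T,\qquad L^n=\operatorname{Arg\,min}\{f_n(t):t\in L^{n-1}\}.$$
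Thus $L^n$ is the lexicographic set of the problem $Z^n(A)$ given by the first $n$ rows.

In the terminology of [1], the problem is

- *stable* if sufficiently small perturbations of $A$ create no new optima;
- *strongly stable* if each of them retains some optimum;
- *quasistable* if they retain all optima;
- *strongly quasistable* if they retain a common optimum;
- *steady* if they leave $L^n$ unchanged.

Steadiness implies the other four types, and each type implies strong stability.

**Property 1.** *Suppose that each row of $A$ has distinct entries. Then $Z^n(A)$ is steady. If $|L^n|=1$, it remains steady when arbitrary rows are appended. If $|L^n|>1$, two rows can be appended so that it has none of the five types of stability.*

Small perturbations preserve the order within each of the first $n$ rows, which gives the first two assertions. For the third, take distinct $t,t'\in L^n$ and append a zero row followed by the indicator of $[m]\setminus t$. The only optimum is now $t$. If the zero row is increased outside $t'$ by any $\delta>0$, the only optimum becomes $t'$.

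From now on, $A$ has infinitely many rows, and its entries are independent with a common continuous distribution. Put
$$\tau=\min\{n:|L^n|=1\}.$$

Let $u_1,\dots,u_m$ be independent weights, uniform on $(0,1)$. Let $t^*$ be the trajectory such that, for every $t'\ne t^*$, the heaviest element of $t'\triangle t^*$ belongs to $t'$. It is the unique minimiser of $\sum_{j\in t}2^{\operatorname{rank}u_j}$ (compare [6]). For $j\in t\in T$ put
$$w_j(t)=\min_{t'\in T,\ j\notin t'}\ \max_{k\in t'\setminus t}u_k,\qquad w(t)=\min_{j\in t}w_j(t),$$
where an empty minimum equals 1. These are nondecreasing functions of the weights outside $t$. We write $w_j=w_j(t^*)$, $w=w(t^*)$, and
$$\mu(t)=\mathbf P(t^*=t),\qquad H=-\sum_{t\in T}\mu(t)\ln\mu(t).$$
Let $T[x]$ be the set of trajectories contained in $t^*\cup\{j:u_j<x\}$, and let $K(x)=|\{j\in t^*:u_j>x\}|$. The next two properties follow from the definitions.

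**Property 2.** *We have $t^*=t$ if and only if $u_j<w_j(t)$ for all $j\in t$. Hence $\mu(t)=\mathbf E\prod_{j\in t}w_j(t)>0$, and given $t^*=t$ the weights outside $t$ have the density*
$$F_t=\mu(t)^{-1}\prod_{j\in t}w_j(t).$$

**Property 3.** *We have $T[x]=\{t^*\}$ if and only if $x\le w$.*

Since $F_t$ is nondecreasing, Harris' inequality gives the following.

**Property 4.** $\mathbf P(w\le x\mid t^*=t)\le\mathbf P(w(t)\le x)$.

When the elements are the edges of the complete graph on $N$ vertices, $G(p)$ denotes the graph of edges with $u_j\le p$, and $\mathcal M$ denotes the minimum spanning tree.

**Property 5.** *If $T$ consists of the spanning trees, then $t^*=\mathcal M$, and for each $p$ the number $|T[p]|$ almost surely equals the number of maximal spanning forests of $G(p)$. If $T$ consists of the simple paths between two vertices, then $t^*$ is the path joining them in $\mathcal M$.*

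Indeed, $\mathcal M$ depends only on the order of the weights, and the heaviest edge of a cycle never belongs to it. In particular, every cycle of $\mathcal M\cup G(p)$ lies in $G(p)$. For paths, note that the symmetric difference of two paths with the same ends is a union of cycles.

We abbreviate "with probability tending to 1 as $N\to\infty$" to whp, and use $O_P$ and $o_P$ for bounds in probability. Let $\beta=\beta(c)$ be the largest root of $1-\beta=e^{-c\beta}$. We use the following known facts.

**(F1)** [9] For fixed $c>0$, the number of components of $G(c/N)$ is $\lambda(c)N+o_P(N)$, where $\lambda(c)=(1-\beta)(1-c(1-\beta)/2)$. For $c<1$, whp no component has two cycles, the longest cycle has length $O_P(1)$, and the numbers of cycles of lengths $l\ge3$ converge jointly to independent Poisson variables with means $c^l/(2l)$. For $c>1$, the non-largest components containing cycles have total order $O_P(1)$.

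**(F2)** [10, 11] For fixed $c>1$, the largest component of $G(c/N)$ has $\exp(\psi(c)N+o_P(N))$ spanning trees, where $\psi$ is positive and continuous.

**(F3)** [12] Let $Np=1+\varepsilon$, where $\varepsilon=O(1)$ and $\varepsilon^3N\to\infty$. If $s\to\infty$ and $s=O(\sqrt{\varepsilon^3N})$, then the order of the largest component of $G(p)$ differs from $\beta(Np)N$ by at least $s\sqrt{N/\varepsilon}$ with probability $e^{-\Omega(s^2)}$. If $\varepsilon^2\Lambda\to\infty$ and $\Lambda=O(\varepsilon N)$, then the second largest component has more than $\Lambda$ vertices with probability $O(\varepsilon N/\Lambda)e^{-\Omega(\varepsilon^2\Lambda)}$.

**(F4)** [13, Theorem 1.1] Let $Q$ be the sum of the squared orders of the components of the binomial random graph $G(M,p)$, where $a=1-Mp>0$. Uniformly in $M$ and $p$,
$$\mathbf EQ=\frac Ma\Bigl(1+O\Bigl(\frac1{Ma^3}\Bigr)\Bigr),\qquad \operatorname{Var}Q=O\Bigl(\frac M{a^5}\Bigr).$$

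**(F5)** [14] The expected diameter of $\mathcal M$ is $O(N^{1/3})$.

## 3. AUXILIARY RESULTS

**Lemma 1.** *The weights $u_j$ can be constructed together with random points $1>\xi_1>\xi_2>\dots$ so that $(T[\xi_n])_{n\ge1}$ has the distribution of $(L^n)_{n\ge1}$. Identify these two sequences and put $R(x)=|\{n:\xi_n>x\}|$. Then:*

(a) *$\tau=1+R(w)$;*

(b) *given $t^*$ and the weights outside it, the points $\xi_n$ form a Poisson process, and $R(x)$ has mean $\sum_{j\in t^*}\ln^+(w_j/x)$;*

(c) *given all the weights, $R(x)-K(x)$ is Poisson with mean*
$$\sum_{j\in t^*}\ln^+\frac{u_j}x=\int_x^1K(y)\,\frac{dy}y.$$

*Proof.* Give the elements independent Poisson clocks of rate 1 and start with $S=[m]$. When the clock of $j\in S$ rings, delete $j$ if $S\setminus\{j\}$ contains a trajectory. Otherwise keep $j$ and call the ring a *refusal*. Call $e^{-s}$ the *level* of time $s$. Let $u_j$ be the level of the first ring of $j$, and let $\xi_n$ be the level of the $n$th refusal.

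For comparison, put $S_0=[m]$ and $S_n=\{j\in S_{n-1}:a_{nj}\le\min_{L^{n-1}}f_n\}$. By induction, $L^n$ is the set of trajectories contained in $S_n$. We obtain $S_n$ from $S_{n-1}$ by deleting elements in decreasing order of $a_{nj}$, stopping at the first one whose deletion would leave no trajectory. This order is uniform and independent of the past. By the strong Markov property, so is the order in which the elements of $S$ first ring after the $(n-1)$th refusal. Hence the values of $S$ at the refusals are distributed as $(S_n)$.

Next, at level $x$ we have $S=t^*\cup\{j:u_j<x\}$. Suppose this holds before a ring of $j\in S$ at level $x$. If $j\notin t^*$, then $j$ is deleted. If $j\in t^*$, then $x\le u_j<w_j$ by Property 2, so no trajectory in $S$ avoids $j$. This proves the claim by induction. It also shows that the refusals are exactly the rings of elements of $t^*$.

Assertion (a) now follows from Property 3. Given the weights outside $t$, the event $t^*=t$ says that each clock $j\in t$ is silent until time $\ln(1/w_j(t))$, which gives (b). Given all first rings, the later rings form independent Poisson processes, which gives (c). ∎

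**Lemma 2.** *Let $t\in T$, $r=|t|$ and $q=\mu(t)^{1/r}$. Then*
$$0\le\mathbf E[F_t\ln F_t]\le r,\tag{1}$$
$$\mathbf P(w>3eq\mid t^*=t)\le\sum_{l\ge3}\bigl((l+1)e^{1-l}\bigr)^r.\tag{2}$$

*Proof.* The left inequality in (1) is Jensen's. For the right one we use an entropy inequality for monotone functions, following Nayar and Tkocz [15]. Let $y$ be standard exponential, and let $\varphi\ge0$ be bounded and nondecreasing with $\mathbf E\varphi(y)=1$. Then
$$\mathbf E[\varphi\ln\varphi]\le\mathbf E[(y-1)\varphi].$$
Indeed, $\varphi$ is a mixture of the functions $e^s\mathbf 1_{\{y>s\}}$, $s\ge0$. For each of these both sides equal $s$, while the left side is convex in $\varphi$ and the right side is linear.

Apply this to each of the exponential variables $y_k=-\ln(1-u_k)$, $k\notin t$. Subadditivity of entropy for product measures gives
$$\mathbf E[F_t\ln F_t]\le\mathbf E\Bigl[F_t\sum_{k\notin t}(y_k-1)\Bigr]=\mathbf E\Bigl[\sum_{k\notin t}(y_k-1)\Bigm|t^*=t\Bigr].$$
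The trajectory $t^*$ depends only on the order of $y_1,\dots,y_m$, which is independent of their sum. The last expression therefore equals $\mathbf E[\sum_{j\in t}(1-y_j)\mid t^*=t]\le r$.

For (2) we use the independent copies argument of Bollobás and Thomason [16]. Put $g=(\prod_{j\in t}w_j(t))^{1/r}$. Since $\mathbf Eg^r=q^r$, we have $\mathbf P(g>eq)\le e^{-r}$. Take independent copies $u^1,\dots,u^l$ of the weight vector. The variables $\tilde u_k=1-(1-\min_iu^i_k)^l$ are independent and uniform, and $\tilde u_k\le l\min_iu_k^i$. Thus $g(\tilde u)\le l\min_ig(u^i)$, and $\mathbf P(g>leq)\le e^{-lr}$. Finally, $w(t)\le g$ and $F_t=(g/q)^r$. Summing over the events $leq<g\le(l+1)eq$, $l\ge3$, gives (2). ∎

The remaining lemmas are needed only for paths. Let $(\ln N)^{2/5}\le\omega\le(\ln N)^3$ and put
$$h=\lceil\ln N\rceil,\qquad\varepsilon_1=\omega N^{-1/3},\qquad p_1=\frac{1+\varepsilon_1}N,\qquad\bar p=\frac{2\ln N}N.$$
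For $p\ge p_1$ write $\varepsilon=Np-1$. We call $h^3\varepsilon_1\le\varepsilon\le1/h$ the *middle range*.

Let $C_0$ be the largest component of $G(p_1)$, with ties broken by the least vertex. Let $C(p)$ be the component of $G(p)$ containing it. Put $M=N-|C(p)|$ and $a=1-Mp$.

**Lemma 3.** *There is a constant $b>0$ such that, with probability $1-O(1/N)$, the following hold for all $p\in[p_1,\bar p]$:*

(i) *$|C_0|\ge\varepsilon_1N$ and $a\ge b\min(\varepsilon,1)$;*

(ii) *every component of $G(p)$ other than $C(p)$ has at most $\Lambda=\omega^{-1/4}\varepsilon_1N$ vertices;*

(iii) *in the middle range, $|C(p)|=2\varepsilon N(1+O(1/h))$.*

*Proof.* Take a grid of $O(N^5)$ values of $p$, of mesh at most $N^{-5}$, containing $p_1$, $20/N$ and $\bar p$. With probability $1-O(1/N)$ no cell contains two weights. It therefore suffices to treat the grid points with failure probabilities smaller than every power of $1/N$.

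For $Np\le20$, apply (F3) with $s=(\ln N)^{0.55}$. Both $s^2$ and $\varepsilon^2\Lambda$ are at least $(\ln N)^{1.1}$. The deviation $s\sqrt{N/\varepsilon}$ is $o(\varepsilon N)$, and it is $O(\varepsilon N/h)$ in the middle range. The assertions follow because $\beta(1+\varepsilon)=2\varepsilon+O(\varepsilon^2)$ and $c(1-\beta(c))<1$ for $c>1$. Here $C(p)$ is the largest component, since $|C_0|>\Lambda$. We also obtain $|C(20/N)|>N/2$.

For $c=Np\ge20$, the expected number of components of order $k\le N/2$ is at most $p^{-1}(ce^{1-c/2})^k$. The expected number of vertex sets of size $k\in[N/(2c),N/2]$ with no outgoing edge is at most $(2ce^{1-c/2})^k$. Summing the first bound over $k>\Lambda$ gives (ii), and summing the second gives $a\ge1/2$. ∎

Call an edge *heavy* if its weight exceeds $p_1$. Let $k(y,z)$ be the number of heavy edges on the path of $\mathcal M$ between $y$ and $z$. If $y$ and $z$ lie in one component of $G(p)$, this path lies in that component and is determined by its weights. Let $\Gamma_p$ be the event that (i) holds at $p$, and put
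$$X_l(p)=\mathbf 1_{\Gamma_p}\sum_D\frac{|C(p)|}{|C(p)|+|D|}\sum_{y,z\in D}(1+k(y,z))^l,$$
where $D$ runs over the components of $G(p)$ other than $C(p)$.

**Lemma 4.** *Uniformly in $p\in[p_1,\bar p]$,*
$$\mathbf EX_l(p)=O\Bigl(\frac1{p\min(\varepsilon,1)}\Bigr),\qquad l=1,2,3.\tag{3}$$
*Uniformly in the middle range,*
$$\mathbf E\Bigl|X_1(p)-\frac{2N}\varepsilon\Bigr|+\mathbf E\Bigl|X_2(p)-\frac{6N}\varepsilon\Bigr|=O\Bigl(\frac N{\varepsilon h}\Bigr).\tag{4}$$

*Proof.* Condition on $C(p)$ with its edges and their weights. This determines whether $\Gamma_p$ holds, and we suppose that it does. The rest of $G(p)$ is distributed as a graph $G'=G(M,p)$ with independent weights uniform on $(0,p)$, conditioned on the event that none of its components at level $p_1$ is preferred to $C_0$.

First consider $G'$ without this last conditioning. Put $d=M(p-p_1)$, so that $d\le\min(\varepsilon,1)\le a/b$. Let $k$ denote the number of heavy edges of a path and $(k)_l$ its falling factorial. Summing over all oriented simple paths of $G'$, including single vertices, gives
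$$\mathbf E\sum_{\text{paths}}(k)_l\le M\sum_{s\ge0}(Mp)^s(s)_l\Bigl(1-\frac{p_1}p\Bigr)^l=\frac{l!\,Md^{\,l}}{a^{l+1}}.\tag{5}$$
By the case $l=0$ and Markov's inequality, $G'$ has a component of order at least $\varepsilon_1N$ with probability at most $M/(a\varepsilon_1^2N^2)$. This is $o(1)$, and it is $O(1/h)$ in the middle range. The last conditioning therefore increases expectations of nonnegative variables by a factor of at most $1+o(1)$, respectively $1+O(1/h)$. Since $M<1/p$, estimate (3) follows from (5), even conditionally on $C(p)$.

In the middle range, Lemma 3 shows that $M/N$, $a/\varepsilon$ and $d/\varepsilon$ all equal $1+O(1/h)$, except with probability $O(1/N)$. Since $(1+k)^2=1+3k+(k)_2$, we obtain
$$\mathbf EX_1\le(2+O(1/h))N/\varepsilon,\qquad\mathbf EX_2\le(6+O(1/h))N/\varepsilon.$$
In view of the identity $\mathbf E|X-c|=\mathbf EX-c+2\mathbf E(c-X)^+$, it remains to prove matching lower bounds that hold with probability $1-O(1/h)$. We may again use the unconditioned graph $G'$. By Lemma 3, the factors $|C(p)|/(|C(p)|+|D|)$ equal $1-O(1/h)$.

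Split $(p_1,p]$ into $h$ equal intervals, and let $I$ be a set of at most two of them. Delete from $G'$ the edges with weights in these intervals. Let $Q_I$ count the ordered pairs of vertices that remain connected, and let $U_I$ count those whose path in the minimum spanning forest of $G'$ remains intact. Then $Q_I-B\le U_I\le Q_I$, where $B$ counts the ordered pairs joined by more than one path in $G'$.

Since $\varepsilon^3N\ge h^9$, (5) and (F4) give $\mathbf EB\le M/a-\mathbf EQ_\varnothing=O(N\varepsilon^{-1}h^{-9})$. Each thinned graph is itself binomial. Hence (F4), with the inequalities of Chebyshev and Markov, gives
$$U_I=\frac M{a+|I|d/h}+O\Bigl(\frac N{\varepsilon h^3}\Bigr)$$
with failure probability $O(h^{-3})$ for each $I$. There are $O(h^2)$ sets $I$, so all these relations hold together with probability $1-O(1/h)$.

Summing over the connected ordered pairs of $G'$, we have
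$$\sum1=U_\varnothing,\qquad\sum k\ge\sum_i(U_\varnothing-U_{\{i\}}),$$
$$\sum(k)_2\ge\sum_{i\ne j}(U_\varnothing-U_{\{i\}}-U_{\{j\}}+U_{\{i,j\}}).$$
Up to factors $1+O(1/h)$, the right sides are $N/\varepsilon$, $N/\varepsilon$ and $2N/\varepsilon$. This proves (4). ∎

**Lemma 5.** *Let $T$ consist of the simple paths between two given vertices. Then $|t^*|\ge1/\varepsilon_1$ whp, and*
$$\frac{R(p_1)-\frac43\ln N}{2\sqrt{\ln N}}\ \xrightarrow{d}\ \mathcal N(0,1).$$
*The same limit holds for $K(p_1)$.*

*Proof.* By symmetry we may take the ends $v,v'$ to be independent uniform vertices. They coincide with probability $1/N$.

*Step 1: decomposition of the path.* As $p$ grows from $p_1$ to 1, the component $C(p)$ absorbs components $D_1,\dots,D_\nu$. Write $C_i=C_{i-1}\cup D_i$, and let $x_iy_i$ be the connecting edge, with $x_i\in C_{i-1}$ and $y_i\in D_i$.

Let $\mathcal H$ record the weighted graph $G(p_1)$, the later evolution of the partition into components, and the ends of all merging edges except the vertices $x_i$. All edges between different components appear at the same rate. Hence, given $\mathcal H$, the $x_i$ are independent and uniform on $C_{i-1}$.

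Let $z_i$ be the first vertex of $C_i$ on the path of $\mathcal M$ from $v$ to $C_0$. Thus $z_\nu=v$, and $z_{i-1}$ equals $x_i$ if $z_i\in D_i$ and equals $z_i$ otherwise. This path has $\sum_iJ_i$ heavy edges, where
$$J_i=(1+k(y_i,z_i))\mathbf 1_{\{z_i\in D_i\}}.$$
Define $z_i'$ and $J_i'$ in the same way from $v'$. Say that there is a *collision* at $i$ if $z_i,z_i'\in D_i$. If there is no collision, $t^*$ consists of these two paths and a path from $z_0$ to $z_0'$ in $G(p_1)$. In that case $K(p_1)=\sum_i(J_i+J_i')$.

Given $\mathcal H$, go through $i=\nu,\dots,1$ and reveal each of $z_i,z_i'$ only if it lies in $D_i$. By induction, as long as no collision has occurred, the next pair $(z_i,z_i')$ is conditionally uniform on $C_i^2$. The conditional probability of a collision is therefore at most
$$\sum_i\frac{|D_i|^2}{|C_i|^2}\le\max_i|D_i|\sum_i\Bigl(\frac1{|C_{i-1}|}-\frac1{|C_i|}\Bigr)\le\frac{\max_i|D_i|}{|C_0|}.$$
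Since $G(\bar p)$ is whp connected, Lemma 3 shows that this is whp at most $\omega^{-1/4}$.

Thus $(z_0,z_0')$ is uniform on $C_0^2$ up to an error $o(1)$. The expected number of ordered pairs at distance at most $1/\varepsilon_1$ in $G(p_1)$ is at most
$$N\sum_{s\le1/\varepsilon_1}(1+\varepsilon_1)^s=O(N/\varepsilon_1)=o(\varepsilon_1^2N^2).$$
It follows that $|t^*|\ge1/\varepsilon_1$ whp.

Moreover, the joint law of $\mathcal H$ and $(J_i,J_i')_i$ changes by $o(1)$ in total variation if $z_i,z_i'$ are instead drawn afresh, independently and uniformly from $C_i$, when $D_i$ is absorbed. In Step 2 we use this modified model.

*Step 2: a martingale.* Retain only the absorptions at values $p\le\bar p$ for which (i) holds immediately before $p$. Whp these are all the absorptions. Each absent edge appears at rate $1/(1-p)$, so the compensator of $\sum_iJ_i^l$ at $\bar p$ is
$$I_l=\int_{p_1}^{\bar p}X_l(p)\,\frac{dp}{1-p}.$$
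By (3), values outside the middle range contribute $O(\ln\ln N)$ to $\mathbf EI_l$. Over the middle range, $\int d\varepsilon/\varepsilon=\frac13\ln N+O(\ln\ln N)$. Hence Lemma 4 gives
$$I_1=\tfrac23\ln N+O_P(\ln\ln N),\qquad I_2=2\ln N+O_P(\ln\ln N),\qquad\mathbf EI_3=O(\ln N).$$

Given the graph process, the Cauchy–Schwarz inequality bounds the mean of $J_iJ_i'$ by $|D_i|/|C_i|$ times the mean of $J_i^2$. So the compensator of $\sum_iJ_iJ_i'$ is whp at most $\omega^{-1/4}I_2$.

Consequently, $\sum_i(J_i+J_i')-2I_1$ is the terminal value of a martingale with predictable quadratic variation $(4+o_P(1))\ln N$. The expected sum of the cubes of its jumps is $O(\ln N)=o((\ln N)^{3/2})$, which is Lyapunov's condition. The martingale central limit theorem [17, Chapter VIII] gives the assertion for $K(p_1)$.

*Step 3: repeated refusals.* An edge of $t^*$ heavier than $(1+1/h)/N$ is counted by an absorption with $\varepsilon>1/h$. By (3) there are $O_P(\ln\ln N)$ such edges, and whp none is heavier than $\bar p$. Therefore
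$$\sum_{j\in t^*}\ln^+\frac{u_j}{p_1}\le\frac{K(p_1)}h+O_P\bigl((\ln\ln N)^2\bigr).$$
By Lemma 1(c), $R(p_1)-K(p_1)=O_P((\ln\ln N)^2)$. ∎

## 4. ANALYSIS OF THE NUMBER OF CRITERIA

**Theorem 1.** *Let $T$ be any system of pairwise incomparable trajectories. The trajectory finally selected by the random criteria has the distribution $\mu$. The variable $\tau-1$ has the mixed Poisson distribution with random parameter $\sum_{j\in t^*}\ln(w_j/w)$. Moreover,*
$$0\le\mathbf E\tau-1-\Bigl(\mathbf E\Bigl[|t^*|\ln\frac1w\Bigr]-H\Bigr)\le\mathbf E|t^*|.\tag{6}$$

*Proof.* The first two assertions follow from Lemma 1(a), (b), because $w$ is determined by $t^*$ and the weights outside it. By Property 2,
$$\mathbf E\Bigl[\sum_{j\in t}\ln w_j\Bigm|t^*=t\Bigr]=\ln\mu(t)+\mathbf E[F_t\ln F_t].$$
Averaging over $t$ shows that the middle expression in (6) equals $\sum_t\mu(t)\mathbf E[F_t\ln F_t]$. Now apply (1). ∎

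**Example 1.** Let $T=\{\{1,2\},\{1,3\}\}$. The parameter in Theorem 1 is $-\ln\max(u_2,u_3)$, which is exponential with rate 2. Hence $\mathbf P(\tau>n)=3^{-n}$. Directly, a row fails to separate the two trajectories exactly when its first entry is the largest.

**Theorem 2.** *Let $T$ consist of the spanning trees of the complete graph on $N$ vertices, and let $n/N\to\alpha\in(0,\infty)$. Put*
$$\kappa=3-\gamma-\frac{\pi^2}6=0.7778\ldots$$

(1) *If $\alpha<\kappa$, then $N^{-1}\ln|L^n|$ converges in probability to a positive constant.*

(2) *If $\alpha>\kappa$ and $c=e^{\kappa-\alpha}$, then $|L^n|$ converges in distribution to $\prod_{l\ge3}l^{P_l}$, where the $P_l$ are independent Poisson variables with means $c^l/(2l)$. In particular,*
$$\mathbf P(\tau\le n)\to\sqrt{1-c}\;e^{c/2+c^2/4}.\tag{7}$$

*Proof.* By Property 5, $K(p)+1$ is the number of components of $G(p)$. Hence $K(z/N)/N\to\lambda(z)$ in mean, by (F1). The number of components is at most $\sum_v1/(1+\deg v)$, so $\mathbf EK(z/N)\le N/z$. Lemma 1(c) and dominated convergence give, for every fixed $c>0$,
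$$\frac{R(c/N)}N\ \xrightarrow{P}\ \Phi(c)=\lambda(c)+\int_c^\infty\lambda(z)\,\frac{dz}z.$$

Differentiation gives $\lambda'=-(1-\beta^2)/2$. Thus $\Phi$ is continuous and decreases strictly from $\infty$ to 0. For $z\le1$ we have $\lambda(z)=1-z/2$, so
$$\Phi(c)=\Phi(1)-\ln c,\qquad c\le1.$$
To evaluate $\Phi(1)$, integrate by parts twice and substitute $z=-\beta^{-1}\ln(1-\beta)$:
$$\begin{aligned}
\Phi(1)&=\frac12\int_1^\infty(1+\ln z)(1-\beta^2)\,dz=\int_0^1\beta z\ln z\,d\beta\\
&=\int_0^\infty ye^{-y}\ln y\,dy+\int_0^1\ln\beta\,\ln(1-\beta)\,d\beta\\
&=(1-\gamma)+(2-\pi^2/6)=\kappa.
\end{aligned}$$

Let $\Phi(c)=\alpha$ and $0<c_-<c<c_+$. Whp $R(c_+/N)<n<R(c_-/N)$, and then
$$T[c_-/N]\subseteq L^n\subseteq T[c_+/N].$$
We count the outer sets by Property 5 and let $c_\pm\to c$.

If $\alpha<\kappa$, then $c>1$, and (F1), (F2) give $N^{-1}\ln|L^n|\to\psi(c)>0$. If $\alpha>\kappa$, then $c=e^{\kappa-\alpha}<1$. A graph with at most one cycle in each component has as many maximal spanning forests as the product of its cycle lengths, so (F1) gives the stated limit law. The product equals 1 with probability $\exp(-\sum_{l\ge3}c^l/(2l))$, which is the right side of (7). ∎

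Thus $\tau/N$ does not concentrate for trees. For paths, both the scale and the form of the limit are different.

**Theorem 3.** *Let $T$ consist of the simple paths between two given vertices of the complete graph on $N$ vertices. Then*
$$\frac{\tau-\frac43\ln N}{2\sqrt{\ln N}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

*Proof.* Take $\omega=(\ln N)^{2/5}$ and put
$$p_0=\frac{1-\varepsilon_1}N,\qquad p_2=\frac{1+\varepsilon_1\ln^2N}N.$$
We first show that $p_0<w\le p_2$ whp.

Let $t$ have $r$ edges. If $w(t)\le p_0$, then two distinct vertices of $t$ are joined by a path in $G(p_0)$. By Property 4,
$$\mathbf P(w\le p_0\mid t^*=t)\le\binom{r+1}2\sum_{l\ge1}N^{l-1}p_0^l\le\frac{r^2}{\omega N^{2/3}}.$$
Since $|t^*|=O_P(N^{1/3})$ by (F5), we have $w>p_0$ whp.

On the event that $w>p_2$ and $|t^*|\ge1/\varepsilon_1$, Lemma 1(b) shows that $R(p_1)$ is conditionally Poisson with mean at least
$$\varepsilon_1^{-1}\ln(p_2/p_1)\sim\ln^2N.$$
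By Lemma 5, however, $R(p_1)=O_P(\ln N)$, and $|t^*|\ge1/\varepsilon_1$ whp. Hence $w\le p_2$ whp.

By Lemma 1(a), whp $R(p_2)\le\tau-1\le R(p_0)$. By Lemma 1(b), the difference $R(p_0)-R(p_1)$ is conditionally Poisson with mean at most
$$|t^*|\ln(p_1/p_0)=O_P(\omega)=o_P(\sqrt{\ln N}).$$
Lemma 5 applies to $p_1$, and also to $p_2$ with $(\ln N)^{12/5}$ in place of $\omega$. So both bounds on $\tau-1$ have the required normal limit. ∎

**Theorem 4.** *Let $T$ consist either of the perfect matchings of the complete bipartite graph with parts of size $N$, or of the Hamiltonian cycles of the complete graph on $N$ vertices. There is a constant $c>0$ such that $\tau\ge cN$ whp. For all large $N$, we have $\mathbf E\tau\le2.65N$ in the first case and $\mathbf E\tau\le3.02N$ in the second.*

*Proof.* Every trajectory has $N$ elements, and $\mu$ is uniform by symmetry. Hence $H=\ln|T|=N\ln N-N+O(\ln N)$.

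A matching $t$ has at most $N^l/l$ alternating cycles with $l\ge2$ edges outside $t$. For a Hamiltonian cycle $t$, the number of others having exactly $l\ge2$ edges outside $t$ is at most
$$\binom Nl2^{l-1}(l-1)!\le\frac{(2N)^l}{2l}.$$
Put $\rho=1$ in the first case and $\rho=2$ in the second. Property 4 gives $\mathbf P(w\le x)\le\sum_{l\ge2}(\rho Nx)^l/(\rho l)$, so
$$\mathbf E\ln\frac1w\le\ln(\rho N)+\int_0^1\mathbf P(\rho Nw\le z)\,\frac{dz}z\le\ln(\rho N)+\frac{\pi^2/6-1}\rho.$$
By (6),
$$\frac{\mathbf E\tau}N\le2+\ln\rho+\frac{\pi^2/6-1}\rho+o(1),$$
which gives both upper bounds.

For the lower bound, apply (2) with $q=|T|^{-1/N}\sim e/N$. As $3e^2<23$, we have $w\le23/N$ whp. By Chebyshev's inequality, whp at least $e^{-24}N$ vertices meet no edge of weight at most $23/N$. Each of them meets an edge of $t^*$, and that edge is heavier than $w$. By Lemma 1, whp $\tau>K(w)\ge e^{-24}N/2$. ∎

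Property 1 turns these results into statements about stability.

**Corollary 1.** *Fix any of the five types of stability. The probability that the random problem $Z^n(A)$ keeps this type whatever rows are appended equals $\mathbf P(\tau\le n)$.*

*For spanning trees of the complete graph and $n\sim\alpha N$, this probability tends to 0 if $\alpha\le\kappa$, and to the right side of (7) if $\alpha>\kappa$. For paths between two given vertices and $n=\frac43\ln N+(2x+o(1))\sqrt{\ln N}$, it tends to the standard normal distribution function at $x$.*
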